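# Branching with feasibility-based bounds tightening: an exponential lower bound for connected reformulations of the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility Based Bounds Tightening (FBBT) is cheaper and weaker than linear programming. It can be strengthened by reformulating the problem, by iterating to the fixed point, and by branching. We prove a lower bound against all three remedies combined. Fix a reformulation of the $n\times n$ assignment constraints with $N$ variables and constraints of bounded arity, subject to a connectivity condition. The condition holds for convex mixed-integer reformulations with branching on any variable, and for continuous nonconvex liftings of the assignment polytope with branching on the original variables. If every infeasible choice of forbidden assignments is refuted by a tree with at most $T$ leaves, each pruned by the limit of FBBT, then $NT\ge \exp(n^{1/8-o(1)})$. One linear program refutes each of these instances. A bound $\exp(n^{\Omega(1)})$ persists for instances in which at most $n^{1/2+\gamma}$ assignments can be made, for any fixed $\gamma>0$, and the exponent $1/2$ is best possible. Without connectivity, one nonconvex quadratic constraint allows polynomial size with no branching.

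**Keywords:** global optimization, MINLP, range reduction, reformulation, branch-and-prune, monotone complexity.

## 1 Introduction

This paper asks how much of the work of a global optimization solver can be left to Feasibility Based Bounds Tightening (FBBT). The setting is a Mixed-Integer Nonlinear Program (MINLP) with feasible region

$$g^L\le g(\xi)\le g^U,\qquad \xi\in X^0,\qquad \xi_j\in\mathbb Z\ \ (j\in Z), \tag{1}$$

where $X^0\subseteq\mathbb R^N$ is a box and $g$ is built from elementary operators. A spatial Branch-and-Bound solver constructs its formulation once, and then examines it on many sub-boxes of $X^0$.

There are two standard ways to shrink or discard such a box [1]. Optimization Based Bounds Tightening (OBBT) solves Linear Programs (LP) over a relaxation of the whole system. FBBT applies interval arithmetic to one constraint at a time, and may need infinitely many iterations to converge. Belotti, Cafieri, Lee and Liberti [2, 3] showed that for linear constraints its limit can be computed by linear programming. Bordeaux et al. [4] observed this independently, and proved that integer rounding makes the problem NP-complete.

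These results concern the cost of the limit. Its strength depends on the formulation, since added variables and redundant constraints can improve it greatly, and whatever it misses can be left to branching. We ask whether reformulation and branching can together make up for the absence of an LP. Our test case is the assignment system

$$\sum_{e\ni u}x_e=1\ \ \text{for each vertex } u,\qquad 0\le x\le 1,\qquad x_e=0\ \ (e\notin G), \tag{2}$$

where $G$ is a subgraph of $K_{n,n}$. The graph enters only through the variable ranges, and one LP decides feasibility. The reformulation is chosen before $G$. The search tree may depend on $G$ in any way.

The closest earlier result is due to Bessiere et al. [5]. They proved that unit propagation cannot decide (2) on any Boolean encoding of polynomial size, nor can propagation on bounded-arity constraints with explicitly listed domains. Their proof unrolls the propagation into a monotone circuit and applies Razborov's lower bound for matching [6], which Cavalar et al. [7] raised to $\exp(n^{1/3-o(1)})$. Monotone lower bounds were extended to acyclic circuits over the reals by Pudlák [8] and by Haken and Cook [9]; see [10] for a recent bound for weighted matching. Gläser and Pfetsch [11] used such circuits to bound LP-based search trees for particular integer programs.

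Two features of the continuous problem prevent unrolling. The number of FBBT iterations has no bound, and branch points range over a continuum. The first obstacle is real: Sect. 6.2 gives a polynomial-size formulation on which the limit of FBBT decides (2).

Our main result, Thm. 2.3, applies to *connected* reformulations. Informally, any two perfect matchings must be joined by a path in the continuous relaxation that uses only their edges and keeps each branching variable between its end values. Convexity is not required, and there is no restriction on the coefficients or the number of constraints. Suppose that there are $N$ variables, and at most $d$ in each constraint. Suppose also that $T$ leaves suffice to refute every $G$ whose largest matching has at most $m<n$ edges. We prove that

$$d\,(d+\log T)^5\,(\log NT)^3\ \ge\ c\,\frac{m^2}{n\log^2 n} \tag{3}$$

for an absolute constant $c>0$. If the solver also rounds the bounds of integer variables whose ranges have total width $\Delta$, then (3) holds with $T$ replaced by $(\Delta+1)T$.

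The proof uses the approximation method [6, 12] in its real-valued form [8], the sunflower argument of [7], and the recursion on the smaller subtree known from tree-like resolution [13]. We add two arguments, one for each obstacle. The first repairs approximation errors along the connecting paths, so that they do not accumulate over the iterations. The second shows that the errors made at all possible branch points are controlled by the error at a single one.

Sect. 2 defines the model and states the theorem. Sect. 3 constructs the approximation operator. Sect. 4 treats the FBBT fixed point and Sect. 5 the search tree. Sect. 6 shows that the threshold $m\approx\sqrt n$ is correct and that connectivity cannot be dropped.

## 2 FBBT and branching on a reformulation

Let $n\ge2$ and let $E$ be the edge set of $K_{n,n}$. A *graph* is a subset of $E$, identified with its incidence vector. We write $\nu(G)$ for the size of a largest matching in $G$, $\mathcal M$ for the set of perfect matchings, and $P=\operatorname{conv}\mathcal M$ for the assignment polytope. Logarithms are natural unless a base is shown.

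### 2.1 Liftings

A *lifting* consists of:

1. $N$ variables $\xi=(x,w)$, with $x$ indexed by $E$, some of which may be declared integer;
2. an initial box $X^0=[0,1]^E\times W^0$, possibly unbounded;
3. any number of constraints, each an arbitrary relation on at most $d$ variables, where $2\le d\le N$.

We require every $z\in\mathcal M$ to be the $x$-part of a feasible point, and we fix one such point $\xi(z)$. Integrality is not counted among the constraints. For a graph $G$, the box $X(G)$ is obtained from $X^0$ by fixing $x_e=0$ for $e\notin G$.

A factorable system (1) takes this form once each node of its expression graph is given a variable, as in the Smith standard form [14]. If sums and products are written as binary operations, then $d=3$ and $N$ is at most the number of nodes.

### 2.2 Formal definition of a search tree

A nonempty bounded closed box $X$ is *consistent* if the following holds for every constraint $C$ and every variable of $C$: each endpoint of the range of that variable is attained by a point of $X$ satisfying $C$. This is hull consistency [15].

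A tightening step that uses a single constraint, and removes none of its solutions, cannot cut into a consistent box. The upward and downward steps of FBBT are of this kind. Hence the limit of FBBT contains every consistent sub-box of its starting box.

Nothing is lost by splitting a long linear constraint into partial sums. In a box that is consistent for the resulting chain of constraints, convexity gives a supporting point for every value in each range. These points can be joined along the chain, so the box is consistent for the original constraint.

Fix a set of *branching variables* that includes the integer variables. A *search tree* for a box $X$ is a finite binary tree of boxes with root $X$. Each inner node is split on a branching variable $\xi_j$:

- into $\xi_j\le\tau$ and $\xi_j\ge\tau$, with $\tau\in\mathbb R$, if $\xi_j$ is continuous;
- into $\xi_j\le\tau$ and $\xi_j\ge\tau+1$, with $\tau\in\mathbb Z$, if $\xi_j$ is integer.

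The tree is a *refutation* if no leaf contains a consistent box. Let $\operatorname{cost}X$ be the least number of leaves in a refutation of $X$, or $\infty$ if there is none. An empty box has cost 1, and $X'\subseteq X$ implies $\operatorname{cost}X'\le\operatorname{cost}X$.

Consider a solver that runs FBBT to its limit at every node and discards the nodes that become empty. If it proves infeasibility, its branching decisions form a refutation, because a consistent box satisfying all decisions on a root-to-leaf path would survive every tightening on that path. A successful probing or shaving step counts as a branching with one child a leaf. Rounding can be simulated in the same way.

**Lemma 2.1.** *Let the integer variables have integer bounds in $X$, with total width $\Delta$. Suppose $X$ has a search tree with $T$ leaves, none of which contains a consistent box with integer bounds on the integer variables. Then $\operatorname{cost}X\le(\Delta+1)T$.*

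*Proof.* Take a leaf that contains a consistent box. The smallest box containing finitely many consistent boxes is consistent. So some bound of an integer variable in this leaf, say the upper bound $u$ of $\xi_j$, is attained by no consistent sub-box. In particular, $\xi_j$ is not fixed. Branch into $\xi_j\le u-1$ and $\xi_j\ge u$. The second child contains no consistent box, and the first has smaller total width. This can be repeated at most $\Delta$ times. □

### 2.3 Connected liftings

**Definition 2.2.** A lifting, with its branching variables, is *connected* if for all $z,z'\in\mathcal M$ there is a continuous path from $\xi(z')$ to $\xi(z)$ such that:

1. every point of the path lies in $X(z\cup z')$ and satisfies the constraints, with integrality ignored;
2. each branching variable stays between its values at the two ends.

There are two main examples.

*Convex liftings.* If all constraints are convex, the line segment is such a path. Every variable may be a branching variable, and any of them may be integer. In particular, all mixed-integer linear reformulations are connected.

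*Continuous liftings.* Suppose there is a continuous map $\omega$ on $P$ such that $(x,\omega(x))$ satisfies the bounds and constraints for all $x\in P$, and suppose the branching variables are among the $x_e$. Take $\xi(z)=(z,\omega(z))$ and lift the segment from $z'$ to $z$. This covers auxiliary variables defined by arbitrary continuous expressions, together with any nonconvex constraints that hold on all of $P$.

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Consider a connected lifting with $N$ variables and at most $d$ variables per constraint, and let $1\le m<n$. If $\operatorname{cost}X(G)\le T$ for every graph $G$ with $\nu(G)\le m$, then (3) holds.*

For fixed $d$ and $m=n-1$, this gives $NT\ge\exp(n^{1/8-o(1)})$. If moreover $T=1$, it gives $N\ge\exp(n^{1/3-o(1)})$. For fixed $d$ and $m\ge n^{1/2+\gamma}$, it gives $NT\ge\exp(n^{\gamma/4-o(1)})$.

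## 3 Approximation of monotone functions

In Sects. 3–5 we assume the hypotheses of Thm. 2.3, suppose that (3) fails, and derive a contradiction. Set

$$h=\lfloor\log_2T\rfloor,\qquad \ell=\lceil(d+h)\log_2(9NT)\rceil,\qquad k=4\ell,\qquad L=(2d+1)k,$$

$$\delta=n^{-4k(h+2)},\qquad \eta=n^{-3L}\delta,\qquad p=\frac m{4n},\qquad r=\frac n{162}.$$

We use the following result, which originates in [16, 17]. The formulation is that of [18, Thm. 3].

**Theorem 3.1 (spread lemma).** *There is a constant $C_0\ge1$ such that the following holds for $q\ge2$, $0<p,\eta\le\frac12$ and $\rho\ge C_0p^{-1}\log(q/\eta)$. Let $\mathcal V$ be a family of at least $\rho^q$ subsets of size $q$ of a finite set, such that each nonempty set $Y$ lies in at most $\rho^{q-|Y|}$ members. Then a random subset, containing each element independently with probability $p$, contains a member of $\mathcal V$ with probability at least $1-\eta$.*

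The statement also holds for $q=1$, since then $(1-p)^\rho\le\eta$.

Put $\rho=C_0p^{-1}\log(2L/\eta)$. We have $L=O(d(d+h)\log NT)$ and $\log(2L/\eta)=O((d+h)^2\log NT\cdot\log n)$. Since (3) fails, $L\rho^2=O(cn)$. We choose $c$ so small that

$$108\,L\rho^2\le r. \tag{4}$$

### 3.1 Random graphs

Let $S$ contain each of the $2n$ vertices independently with probability $p$, and let $H$ be the graph of all edges with an endpoint in $S$. Then $\nu(H)\le|S|$, so Markov's inequality gives

$$\Pr[\nu(H)\le m]\ge\tfrac12. \tag{5}$$

A random graph $y$ is *$(K,\beta)$-spread* if it always contains $K$, and $\Pr[U\subseteq y]\le\beta^{|U|}$ for every graph $U$ disjoint from $K$. A uniformly random perfect matching is $(\emptyset,3/n)$-spread, because $(n-u)!/n!\le(3/n)^u$.

**Lemma 3.2.** *Let $z$ be a $(K,\beta)$-spread random perfect matching and let $\mathcal E\subseteq\mathcal M$. Among graphs disjoint from $K$, let $V$ maximize*

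$$(2\beta)^{-|V|}\Pr[z\in\mathcal E,\ V\subseteq z]. \tag{6}$$

*The maximum is at least $\Pr[z\in\mathcal E]$. If it exceeds $2^{-\ell}$, then $|V|<\ell$, and $z$ conditioned on the event in (6) is $(K\cup V,2\beta)$-spread.*

*Proof.* The choice $V=\emptyset$ gives the first claim. The value (6) is at most $2^{-|V|}$, which gives the second. Comparing $V$ with $V\cup U$ gives the third. □

For uniform $z$, with $K=\emptyset$ and $\beta=3/n$, we denote the maximum of (6) by $\|\mathcal E\|$. This quantity is monotone and subadditive in $\mathcal E$. Moreover, if $\mathcal E'$ has probability at least $\frac12$ under the conditional distribution of Lemma 3.2, then the same $V$ shows that

$$\|\mathcal E'\|\ge\tfrac12\|\mathcal E\|. \tag{7}$$

The next lemma adapts the matching sunflower lemma of [7] to arbitrary graphs and to our distribution of $H$.

**Lemma 3.3.** *Let $1\le u\le L$, and let $\mathcal F$ be a family of more than $r^u$ graphs with $u$ edges. There is a graph $U_0$ such that, with probability at least $1-\eta$, some $U\in\mathcal F$ satisfies $U_0\subsetneq U\subseteq U_0\cup H$.*

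*Proof.* Let $V(U)$ be the set of endpoints of edges of $U$. For some $q\le2u$, at least a fraction $1/(2u)$ of the members have $|V(U)|=q$. Colour all vertices at random with $q$ colours. A given $q$-set receives distinct colours with probability $q!/q^q\ge9^{-u}$. Fix a colouring for which at least this fraction of those members receive distinct colours.

Each such member determines a graph with $u$ edges on the set of colours. There are at most $\binom{2u^2}{u}\le(6u)^u$ such patterns. By (4), the members having the most frequent pattern form a family $\mathcal F'$ with

$$|\mathcal F'|\ge\Big(\frac r{108u}\Big)^u\ge\rho^{q}.$$

Each member of $\mathcal F'$ is determined by its vertex set.

Choose an inclusion-maximal set $V_0$ of fewer than $q$ vertices that lies in $V(U)$ for at least $\rho^{q-|V_0|}$ members $U\in\mathcal F'$. The empty set qualifies, so $V_0$ exists. By maximality, the sets $V(U)\setminus V_0$ of these members satisfy the hypothesis of Thm. 3.1. With probability at least $1-\eta$, one of them is contained in $S$.

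All these members induce the same graph $U_0$ on $V_0$, because they share a pattern. If $V(U)\setminus V_0\subseteq S$, then $U\setminus U_0\subseteq H$. Finally $U\ne U_0$, since $|V_0|<q$. □

### 3.2 The approximation operator

We consider functions from graphs to $\mathbb R\cup\{-\infty\}$ that are nondecreasing under inclusion. Such a function $f$ has *width at most $q$* if every $G$ has a subgraph $K$ with $|K|\le q$ and $f(K)=f(G)$.

There are at most $n^{3q}$ graphs with at most $q$ edges, so $f$ then takes at most $n^{3q}$ values. A nondecreasing function of $t$ functions of width at most $q$ has width at most $tq$.

**Lemma 3.4.** *To each $f$ of width at most $L$ one can assign a function $f^\sharp$ of width at most $k$, taking only values that $f$ takes, so that the following hold.*

1. *If $f\le f'$, then $f^\sharp\le f'^\sharp$. If $f$ has width at most $k$, then $f^\sharp\ge f$.*
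2. $\Pr[f^\sharp(H)>f(H)]\le\delta$.
3. *If $y$ is $(K,18/n)$-spread and $|K|\le2\ell$, then*

$$\Pr[f^\sharp(y)\ne f^\sharp(K)]\le\tfrac18,\qquad \Pr[f^\sharp(y)<f(y)]\le\tfrac18\,2^{-\ell}.$$

*Proof.* Call $(K,\theta)$ a *violation* for a nondecreasing function $g$ if

$$|K|\le L,\qquad g(K)<\theta,\qquad \Pr[g(K\cup H)\ge\theta]\ge1-\eta.$$

Start from $g=f$. While violations exist, choose one with $\theta$ as large as possible, and replace $g(G)$ by $\max(g(G),\theta)$ for all $G\supseteq K$. The chosen $\theta$ is a value of $f$, and the width stays at most $L$.

A step does not change the level sets of $g$ above $\theta$. The chosen values $\theta$ therefore never increase, and no $K$ is chosen twice. So there are at most $n^{3L}$ steps. A step changes $g(H)$ only if $K\subseteq H$ and $g(K\cup H)<\theta$, which has probability at most $\eta$. Hence the final function $g$ satisfies $\Pr[g(H)>f(H)]\le\delta$.

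By induction over the steps, every nondecreasing majorant of $f$ without violations is a majorant of $g$. Thus $g$ depends monotonically on $f$. Define

$$f^\sharp(G)=\max\{g(K): K\subseteq G,\ |K|\le k\}.$$

Claims 1 and 2 follow.

For claim 3, call a graph $U$ *essential over $K$* if it is disjoint from $K$ and $g(K\cup U)>g(K\cup U')$ for all $U'\subsetneq U$. If $u\ge1$ and $|K|+u\le L$, then at most $r^u$ graphs with $u$ edges are essential over $K$. Otherwise Lemma 3.3 gives $U_0$ such that $g(K\cup U_0\cup H)>g(K\cup U_0)$ with probability at least $1-\eta$. As $g$ takes finitely many values, this is a violation.

Suppose $f^\sharp(y)>f^\sharp(K)=g(K)$. Then $g(W)>g(K)$ for some $W\subseteq y$ with $|W|\le k$. A minimal $U\subseteq W\setminus K$ with $g(K\cup U)>g(K)$ is nonempty and essential over $K$, and $|K|+|U|\le L$. Since $18r/n=1/9$, the probability that $y$ contains such a graph is at most $\sum_{u\ge1}9^{-u}=\frac18$.

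Suppose instead that $f^\sharp(y)<f(y)$. Take a minimal $W\subseteq y$ with $g(W)=g(y)$. Then $k<|W|\le L$. The graph $W\setminus K$ is essential over $W\cap K$ and has more than $2\ell$ edges. Summing over the possible sets $W\cap K$ bounds the probability by

$$2^{2\ell}\sum_{u>2\ell}9^{-u}\le\tfrac18\,2^{-\ell}.\qquad\square$$

## 4 The FBBT fixed point

### 4.1 Box functions and tests

Let $I=\{\pm1,\dots,\pm N\}$ and write $\xi_{-j}=-\xi_j$. A vector $v$ indexed by $I$ describes the box

$$[v]=\{\xi:\ \xi_i\le v_i\text{ for all } i\in I\}.$$

An index $i$ is a *branching index* if $\xi_{|i|}$ is a branching variable.

Fix one path as in Def. 2.2 for each pair of perfect matchings, and let $\Gamma$ be the union of these paths. It is compact, so $\Gamma\subseteq[-R,R]^N$ for some $R\ge1$. Let $b^0(G)$ be the vector of bounds of $X(G)\cap[-R,R]^N$.

A *box function* is a vector $b=(b_i)_{i\in I}$ of functions of width at most $k$, with values in $[-R,R]\cup\{-\infty\}$, such that $b_i=b^0_i$ whenever $i$ is not a branching index. It *keeps* $z\in\mathcal M$ if $\xi(z)\in[b(z)]$. For example, $b^0$ is a box function that keeps every perfect matching. Def. 2.2 implies:

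$$\text{if $b$ keeps $z$ and $z'$, then the path from $\xi(z')$ to $\xi(z)$ lies in } [b(z\cup z')]. \tag{8}$$

A *$j$-test* for $b$ is a $\{0,1\}$-valued nondecreasing function $A$ of width at most $k$ such that

$$\big\|\{z:\ b\text{ keeps }z,\ A(z)=0\}\big\|\le(9NT)^j\,2^{-\ell}, \tag{9}$$

$$\Pr\big[A(H)=1\ \text{ and }\ \operatorname{cost}[b(H)]<2^{j+1}\big]\le n^{4k(j+1)}\delta. \tag{10}$$

Thus a test rejects few of the matchings that $b$ keeps, and it rarely accepts a graph $H$ whose box is cheap to refute.

### 4.2 Repairing errors along paths

**Proposition 4.1.** *Every box function $b$ has a $0$-test.*

*Proof.* For a set $J\subseteq\{1,\dots,N\}$ of size $d$ and an index $i\in\pm J$, define

$$F_{J,i}(v)=\max\{\xi_i:\ \xi\in\Gamma,\ \xi_{i'}\le v_{i'}\text{ for all } i'\in\pm J\},$$

with $\max\emptyset=-\infty$. This is a nondecreasing function of $2d$ entries of $v$. There are at most $2N^d\le2^\ell$ pairs $(J,i)$. The points of $\Gamma$ satisfy all constraints. Hence, if $v$ is finite and $v_i\le F_{J,i}(v)$ for all pairs, then $[v]$ is consistent.

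*Step 1: an approximate iteration.* Fix $\varepsilon>0$ and let $a^0$ have all entries equal to $R$. Given $a^t$ and $i$, list the sets containing $|i|$ as $J_1,\dots,J_s$, and put

$$f_0=b_i,\qquad f_q=\big(\min\{f_{q-1},\ F_{J_q,i}(a^t)+\varepsilon\}\big)^\sharp\quad(1\le q\le s),\qquad a^{t+1}_i=f_s.$$

Each argument of $\sharp$ has width at most $(2d+1)k=L$, and all values lie in $[-R,R]\cup\{-\infty\}$. The map $a^t\mapsto a^{t+1}$ is monotone and $a^1\le a^0$. Therefore $a^{t+1}\le a^t$ for all $t$.

Each iteration applies $\sharp$ at most $2^\ell$ times. If none of these applications lowers the value at a graph $y$, then

$$a^{t+1}_i(y)\ \ge\ \min\Big\{b_i(y),\ \min_{J\ni|i|}F_{J,i}(a^t(y))+\varepsilon\Big\}\qquad(i\in I). \tag{11}$$

If none of them raises the value at $y$, the reverse inequality holds.

*Step 2: one matching restores another.* Let $b$ keep $z$ and $z'$, and put $y=z\cup z'$. We claim that

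$$\text{if (11) holds and }\xi(z')\in[a^t(z')],\text{ then }\xi(z)\in[a^{t+1}(y)]. \tag{12}$$

Choose points $\zeta^0=\xi(z'),\zeta^1,\dots,\zeta^M=\xi(z)$ on the connecting path, with $M\ge1$, so that consecutive points differ by at most $\varepsilon$ in each coordinate. By (8) they all lie in $[b(y)]$. Also $\zeta^0\in[a^t(y)]$.

If $\zeta^q\in[a^t(y)]$, then $F_{J,i}(a^t(y))\ge\zeta^q_i$ for every pair $(J,i)$. So (11) gives

$$\zeta^{q+1}\in[a^{t+1}(y)]\subseteq[a^t(y)].$$

Induction on $q$ proves (12).

*Step 3: errors do not accumulate.* Let $\mathcal E_t$ be the set of matchings $z$ that $b$ keeps and for which $\xi(z)\notin[a^t(z)]$. Let $\mu$ be any $(K,6/n)$-spread distribution on matchings kept by $b$, with $|K|\le\ell$. We show by induction that

$$\mu(\mathcal E_t)\le\tfrac12\qquad\text{for all } t. \tag{13}$$

The set $\mathcal E_0$ is empty. Suppose that (13) holds for $t$ and fails for $t+1$. Then for some $i\in I$, the set

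$$\mathcal B=\{z:\ \xi_i(z)>a_i^{t+1}(z)\}$$

has $\mu(\mathcal B)>1/(4N)\ge2^{-\ell}$. Lemma 3.2 gives a $(K',12/n)$-spread distribution $\mu'$ on kept matchings in $\mathcal B$, where $K'\supseteq K$ and $|K'|\le2\ell$.

Draw $z$ from $\mu'$ and $z'$ from $\mu$ independently, and put $y=z\cup z'$. Summing over the ways to divide a graph between $z$ and $z'$ shows that $y$ is $(K',18/n)$-spread. Consider three events:

- $z'\notin\mathcal E_t$, which fails with probability at most $\frac12$ by induction;
- (11) holds at $y$, which fails with probability at most $\frac18$ by Lemma 3.4(3) and a union bound;
- $a^{t+1}_i(y)=a^{t+1}_i(K')$, which fails with probability at most $\frac18$ by Lemma 3.4(3).

Some outcome satisfies all three. For this outcome, (12) gives

$$\xi_i(z)\le a_i^{t+1}(y)=a_i^{t+1}(K')\le a_i^{t+1}(z),$$

contradicting $z\in\mathcal B$. This proves (13).

If $\|\mathcal E_t\|$ exceeded $2^{-\ell}$, Lemma 3.2 would provide such a distribution $\mu$ supported on $\mathcal E_t$ itself. Hence

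$$\|\mathcal E_t\|\le2^{-\ell}\qquad\text{for all } t. \tag{14}$$

*Step 4: passage to the limit.* The finitely many sequences $(a_i^t(G))_t$ are nonincreasing in $[-R,R]\cup\{-\infty\}$. So there is a $t$ with $a^t\le a^{t+1}+\varepsilon$ everywhere. Let $A_\varepsilon(G)=1$ exactly when $a^t_1(G)>-\infty$. This function has width at most $k$, and by (14) it satisfies (9) for $j=0$.

By Lemma 3.4(2), the reverse of (11) holds at every $H$ outside a set $\mathcal N_\varepsilon$ of probability at most $2^\ell\delta\le n^{4k}\delta$. For such $H$, the vector $v=a^t(H)$ satisfies

$$v\le b(H)+\varepsilon,\qquad v_i\le F_{J,i}(v)+2\varepsilon\quad\text{for all }(J,i). \tag{15}$$

There are finitely many possible pairs $(A_\varepsilon,\mathcal N_\varepsilon)$. Choose a pair $(A,\mathcal N)$ that occurs along a sequence $\varepsilon\to0$.

Let $H\notin\mathcal N$ with $A(H)=1$. In (15), $v_1$ is finite, so $F_{J,1}(v)$ is finite for every $J\ni1$. Since $d\ge2$, all entries of $v$ are finite and lie in $[-R,R]$. Take a limit point $v^*$ as $\varepsilon\to0$. Compactness of $\Gamma$ gives $v^*_i\le F_{J,i}(v^*)$ for all pairs, and $v^*\le b(H)$. Thus $[b(H)]$ contains a consistent box, and its cost is at least 2. This proves (10) for $j=0$. □

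## 5 The search tree

**Proposition 5.1.** *For $0\le j\le h$, every box function has a $j$-test.*

*Proof.* The case $j=0$ is Prop. 4.1. Let $j\ge1$ and assume the statement for $j-1$. We describe a *round*, which turns a box function $b$ into a box function $b'$.

For a branching index $i$, let $\Theta_i=\{\xi_i(z):z\in\mathcal M\}$. For $\theta\in\Theta_i$, replacing $b_{-i}$ by $\min(b_{-i},-\theta)$ gives a box function $b^{i,\theta}$ with

$$[b^{i,\theta}(G)]=[b(G)]\cap\{\xi_i\ge\theta\}.$$

Choose a $(j-1)$-test $A_{i,\theta}$ for it, and define

$$u_i(G)=\max\{\theta\in\Theta_i:\ A_{i,\theta}(G)=1\},\qquad b'_i=u_i^\sharp.$$

The function $u_i$ has width at most $k$, so $b_i'\ge u_i$. For all other indices put $b_i'=b_i$.

*Effect of a round on perfect matchings.* Fix a branching index $i$. Let $\mathcal E$ be the set of matchings $z$ kept by $b$ with $\xi_i(z)>b_i'(z)$. We claim that

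$$\|\mathcal E\|\le2\,(9NT)^{j-1}2^{-\ell}. \tag{16}$$

We may assume $\|\mathcal E\|>2^{-\ell}$. Lemma 3.2 then gives a $(K,6/n)$-spread distribution on $\mathcal E$ with $|K|<\ell$. Under this distribution, Lemma 3.4(3) shows that

$$\mathcal E'=\{z\in\mathcal E:\ b_i'(z)=b_i'(K)\}$$

has probability at least $\frac78$. By (7), $\|\mathcal E'\|\ge\frac12\|\mathcal E\|$.

Let $\theta$ be the least element of $\Theta_i$ greater than $b_i'(K)$. It exists because $\mathcal E'$ is nonempty. Every $z\in\mathcal E'$ has $\xi_i(z)\ge\theta$, and is therefore kept by $b^{i,\theta}$. It also has $u_i(z)\le b_i'(z)<\theta$, so $A_{i,\theta}(z)=0$. Thus the single test $A_{i,\theta}$ errs on all of $\mathcal E'$, and (9) gives (16).

*Effect of a round on $H$.* Call $H$ *regular* for the round if, for every branching index $i$:

- $b_i'(H)=u_i(H)$;
- if $\theta=u_i(H)$ is finite, then $\operatorname{cost}[b^{i,\theta}(H)]\ge2^j$.

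The set $\Theta_i$ may be very large, but $u_i$ takes at most $n^{3k}$ values. Apply (10) to the tests for these values, and Lemma 3.4(2) to $u_i$. The probability that $H$ is not regular is then at most

$$2N\big(n^{3k}n^{4kj}\delta+\delta\big)\le4N\,n^{3k+4kj}\delta. \tag{17}$$

Let $H$ be regular. If $\theta=u_i(H)$ is finite, then $[b^{i,\theta}(H)]$ is nonempty, so $\theta\le b_i(H)$. Hence $[b'(H)]\subseteq[b(H)]$. We claim further that

$$1<\operatorname{cost}[b(H)]<2^{j+1}\quad\Longrightarrow\quad\operatorname{cost}[b'(H)]<\operatorname{cost}[b(H)]. \tag{18}$$

Take a smallest refutation of $[b(H)]$. Write its first split as $\xi_i\le\tau$ and $\xi_i\ge\tau'$, choosing the sign of $i$ so that the second subtree has fewer than $2^j$ leaves. Regularity forces $u_i(H)<\tau'$. No element of $\Theta_i$ lies strictly between $\tau$ and $\tau'$, so $u_i(H)\le\tau$. Thus $[b'(H)]$ is contained in the first child, which proves (18).

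*The test.* Starting from $b$, perform $2^{j+1}\le2T$ rounds. Let $A$ be a $0$-test for the final box function.

A matching kept by $b$ and rejected by $A$ is either lost in some round, or kept to the end and then rejected. By (16) and subadditivity, the left side of (9) is at most

$$2T\cdot2N\cdot2(9NT)^{j-1}2^{-\ell}+2^{-\ell}\le(9NT)^j2^{-\ell}.$$

If $\operatorname{cost}[b(H)]<2^{j+1}$ and $H$ is regular in every round, then (18) shows that the final box has cost 1. By (17), the left side of (10) is therefore at most

$$8NT\,n^{3k+4kj}\delta+n^{4k}\delta\le n^{4k(j+1)}\delta,$$

where we used $9NT\le2^\ell\le n^k$. □

*Proof of Thm. 2.3.* Let $A$ be an $h$-test for $b^0$. Since $b^0$ keeps every perfect matching, (9) shows that a uniform $z\in\mathcal M$ has $A(z)=0$ with probability at most $(9NT)^h2^{-\ell}\le\frac12$.

By Lemma 3.4, $A^\sharp\ge A$, and $A^\sharp(z)=A^\sharp(\emptyset)$ with probability at least $\frac78$. Hence $A^\sharp(\emptyset)=1$, and $A^\sharp$ is identically 1. Lemma 3.4(2) now gives $\Pr[A(H)=0]\le\delta$.

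Since $T<2^{h+1}$ and $[b^0(H)]\subseteq X(H)$, (10) yields

$$\Pr[\operatorname{cost}X(H)\le T]\le\delta+n^{-4k}<\tfrac12.$$

By (5) and the hypothesis of the theorem, this probability is at least $\frac12$. The contradiction proves (3). □

## 6 Sharpness of the hypotheses

### 6.1 Small matching number

The bound (3) is trivial for $m\le\sqrt n$. The next result shows that this is unavoidable.

**Proposition 6.1.** *For $\sqrt n\le m\le n/8$, there is a linear extended formulation of $P$ with $n^{O(1)}\exp(16m^2/n)$ variables and nonzero coefficients, on which FBBT empties $X(G)$ whenever $\nu(G)\le m$.*

*Proof.* Put $\pi=4m/n\le\frac12$ and $q=\exp(-8m^2/n)\le\frac14$. Let $W$ contain each vertex independently with probability $\pi$.

For a fixed perfect matching, $W$ contains none of its edges with probability $(1-\pi^2)^n\le q^2\le q/4$. For a fixed set of at most $m$ vertices, $W$ avoids that set with probability at least $(1-\pi)^m\ge q$.

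Take $M=\lceil24n^2/q^2\rceil$ independent samples. Hoeffding's inequality and a union bound over at most $n!+4^n$ events give sets $W_1,\dots,W_M$ with two properties. For each perfect matching, fewer than $qM/2$ of them contain none of its edges. For each set of at most $m$ vertices, more than $qM/2$ of them avoid it. Add to the assignment equations the constraints

$$0\le w_j\le1,\qquad w_j\le\sum_{e\subseteq W_j}x_e\quad(j\le M),\qquad \sum_{j\le M}w_j\ge(1-q/2)M.$$

Every perfect matching extends to a solution, and by convexity so does every point of $P$.

If $\nu(G)\le m$, König's theorem gives a vertex cover of $G$ of size at most $m$. FBBT fixes $w_j=0$ for each $W_j$ that avoids this cover. The last constraint then fails. □

Thus polynomial size suffices, without branching, when $m=O(\sqrt{n\log n})$. For connected liftings with fixed $d$, Thm. 2.3 makes $NT$ superpolynomial once $m\ge\sqrt n\log^6n$.

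### 6.2 A disconnected lifting

**Proposition 6.2.** *There is a system of $O(n^4)$ linear constraints in $O(n^4)$ bounded continuous variables, together with one constraint $y\le t^2$, whose feasible region projects onto $P$ and on which FBBT empties $X(G)$ whenever $G$ has no perfect matching. Apart from the assignment equations, each constraint has at most four variables.*

*Proof.* We use a ternary version of the sawtooth expansion of the square, as in [19]. Let $\sigma,\chi,\varphi$ be the continuous functions on $[0,1]$ that are affine on each third and take the following values.

| $t$ | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|
| $\sigma$ | 0 | 1 | 0 | 1 |
| $\chi$ | 0 | 0 | 1 | 1 |
| $\varphi$ | 0 | 2/9 | 2/9 | 0 |

On each third, $t(1-t)=\varphi(t)+\sigma(t)(1-\sigma(t))/9$. Number the edges $1,\dots,q$, where $q=n^2$. Put $t_0=t$, $t_j=\sigma(t_{j-1})$ and $\zeta_j(t)=\chi(t_{j-1})$. Iterating the identity gives

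$$\Phi(t):=\sum_{j<q}9^{-j}\varphi(t_j)\le t-t^2. \tag{19}$$

For $z\in\{0,1\}^q$ and $t=\sum_j2z_j3^{-j}$, we have $\zeta(t)=z$ and $t_q=0$, so (19) is an equality.

Let $\|a\|_\infty\le9^{-q}$. We show that $f_a(t)=t+\Phi(t)+a\cdot\zeta(t)$ can be computed from $t$ by $O(q)$ minima of affine functions with nonnegative linear coefficients. Put $\kappa_j=1-3^{j-q}$ and

$$g_{j,\kappa}(t)=t+\sum_{i<j}\big(9^{-i}\varphi(t_i)+a_{i+1}\chi(t_i)\big)+9^{-j}\kappa\,t_j.$$

Then $g_{0,\kappa}=(1+\kappa)t$ and $g_{q,0}=f_a$. Moreover,

$$g_{j+1,\kappa}(t)=g_{j,0}(t)+9^{-j}\psi(t_j),\qquad\text{where }\ \psi=\varphi+9^ja_{j+1}\chi+\kappa\sigma/9.$$

The three slopes of $\psi$ are

$$\frac{2+\kappa}3,\qquad 3\cdot9^ja_{j+1}-\frac\kappa3,\qquad\frac{\kappa-2}3.$$

For $j<q$ and $|\kappa|\le\kappa_{j+1}$ they are nonincreasing, because $3\cdot9^{j-q}\le\frac23(1-\kappa_{j+1})$. They then lie in $[-\kappa_j,\kappa_j]$. So $g_{j+1,\kappa}$ is a minimum of three terms, each a constant plus a convex combination of $g_{j,\kappa_j}$ and $g_{j,-\kappa_j}$.

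Give each $g_{j,\pm\kappa_j}$ a variable with range $[-3,3]$, and bound it above by its defining terms. These constraints imply $w_a\le f_a(t)$ for the last variable $w_a$, and they allow equality.

Now consider the following system in $(\zeta,x)$: the assignment equations for $\zeta$, and $\zeta_e\le n^2x_e$ for each edge $e$. Write it as $O(n^2)$ inequalities $a_0\le a\cdot\zeta+\lambda\cdot x$ with $\lambda\ge0$, scaled so that $\|a\|_\infty\le9^{-q}$. Our formulation contains the assignment equations for $x$, variables $t,y\in[0,1]$ with $y\le t^2$, and, for each inequality, the constraints defining $w_a$ together with

$$2t+a_0\le y+w_a+\lambda\cdot x. \tag{20}$$

By Carathéodory's theorem, every $x\in P$ satisfies $n^2x\ge z$ for some $z\in\mathcal M$. Choosing $t$ to encode $z$, with $y=t^2$ and $w_a=f_a(t)$, extends $x$ to a feasible point. So the projection is $P$.

Suppose FBBT never empties $X(G)$. Then the upper bounds converge. Each added constraint bounds one variable above by a continuous nondecreasing function of the others, so the limiting upper bounds satisfy all added constraints. At these values, (19) and (20) give $a_0\le a\cdot\zeta(t)+\lambda\cdot x$ for every inequality. Hence $\zeta(t)$ is a nonnegative solution of the assignment equations supported on $G$. By Birkhoff's theorem, $G$ has a perfect matching. □

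After the assignment equations are split into partial sums, this lifting has $N=O(n^4)$, $d\le4$ and $T=1$. Thm. 2.3 is therefore false without the connectivity hypothesis.
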